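# Learning Dynamics over Weakly-Connected Adaptive Networks of Arbitrary Size and Coupling Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ying and Sayed showed that, on a fixed weakly-connected graph and as the step-size $\mu$ tends to zero, the mean-square deviation (MSD) of a receiving agent is a weighted combination of the MSD levels of the sending sub-networks. This paper determines the steady-state mean and covariance of every agent for every left-stochastic combination matrix. For strongly convex costs, neither the admissible step-sizes nor the constants in the remainders depend on the graph, its size, or its weights. The covariance remainder is at most $O(\mu^2)$, and it decreases at the optimal rate with the amount of averaging in the network. The result yields the exact range of the leader-follower law. Let $T$ be the time a random walk from agent $k$ takes to reach a sender, and let $\theta_k=\mathbb E\min\{1,\mu T\}$. The error in the law is $O(\theta_k^2)$, and this order is attained on every graph, up to $O(\mu^2)$. Fixed leaders therefore dictate the limit point of a follower exactly when $\theta_k\to0$, and they dictate its MSD exactly when $\theta_k=o(\sqrt\mu)$.

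**Index Terms**—Weakly-connected graphs, diffusion strategies, leader-follower relationship, mean-square deviation, random walks.

## I. Introduction

Consider $N$ agents that learn from streaming data. Agent $k$ has a convex cost $J_k:\mathbb R^M\to\mathbb R$, takes stochastic-gradient steps of size at most $\mu$, and averages the result with its neighbors. Over a strongly-connected graph, the agents approach a common point and share one MSD level to first order in $\mu$ [2], [3]. Ying and Sayed [1] treated weakly-connected graphs, where some sub-networks send information but never receive any. Their main result is a leader-follower law: the senders determine the limit point and the MSD of every receiver, whatever data the receiver observes.

That law describes the limit $\mu\to0$ on a fixed graph, and it cannot be uniform in the graph. It predicts total domination through a link of any positive weight, although a link of weight zero has no effect. Weak links, long chains of followers, and large numbers of leaders thus lie outside its scope.

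We remove this restriction in two steps. First, Theorem 3 gives the mean and covariance of each agent in an arbitrary network. The combination matrix may be directed, reducible, periodic, or dependent on $\mu$, and the costs may be non-quadratic with different minimizers. The covariance remainder is $O(\mu^2\Gamma_k\Lambda)$, where $\Gamma_k$ and $\Lambda$ are bounded quantities that measure how concentrated a random walk on the graph is. This remainder is always $O(\mu^2)$, it is $O(\mu^2/N^2)$ on well-mixed doubly-stochastic networks, and its order is optimal. By comparison, the long-term model in [1] has accuracy $O(\mu^{3/2})$, with a constant that depends on the graph. Second, Theorems 4 and 5 give matching upper and lower bounds on the error of the leader-follower law.

These remainders use independent data and more smoothness than [1] assumes. Proposition 1 shows that the law extends to the whole range $\theta_k=o(\sqrt\mu)$ without these additional conditions.

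Several works are related to ours. Expansion around the fixed point of the noiseless recursion appears in [4]. Reference [5] treats symmetric combination matrices $I-\mu\eta L$ on a fixed graph, with a remainder of order $\mu^{3/2}$ at best. Building on [6], the work [7] gives first-order expansions of the bias and variance for symmetric connected networks. Convergence bounds that go beyond the spectral gap appear in [8]–[10]. Our $\Gamma_k$ is a directed analogue of the path-intersection probabilities in [8] and of the inverse effective number of neighbors in [9]. Describing the influence of stubborn agents by absorbed random walks is standard in opinion dynamics [11].

The closest work in method is [12, Prop. I.3]. For nodes with a common target parameter and bounded data, it couples the stationary error to its linearization with graph-independent constants, and it also uses the Efron–Stein inequality [13]. Our estimate (15) is a coupling of that type, here for heterogeneous costs and arbitrary directed graphs. On a well-mixed network, (15) and the Cauchy–Schwarz inequality give the covariance only to relative accuracy $\sqrt{\mu/N}$. The new cancellation estimate (16) gives the optimal accuracy $\mu/N$.

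*Notation*: We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. For a random quantity, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For a block vector, $|w|=\mathrm{col}\{\|w_k\|\}$. The symbol $\preceq$ denotes entrywise comparison.

## II. Strongly-Connected Networks

Let $A=[a_{\ell k}]$ have nonnegative entries and satisfy $A^{\mathsf T}\mathbb 1=\mathbb 1$. From a deterministic initial state, the agents run the adapt-then-combine strategy
$$
\psi_{k,i}=w_{k,i-1}-\mu_k\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}, \tag{1}
$$
where $0<\mu_k\le\mu$ and $s_{k,i}$ is the gradient noise.

Consider first a stand-alone set of agents $\mathcal S_s$ with a primitive combination matrix $A_s$. Let $p_\ell$ be the entries of its Perron vector, normalized to add up to one, and put $q_\ell=\mu_\ell p_\ell$. These agents approach the minimizer $w_s^\star$ of $\sum_\ell q_\ell J_\ell$. Their first-order MSD is [2]
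$$
\mathrm{MSD}_s=\tfrac12\mathrm{Tr}(D_s^{-1}Y_s),\qquad D_s=\sum_{\ell\in\mathcal S_s}q_\ell\nabla^2J_\ell(w_s^\star),\qquad Y_s=\sum_{\ell\in\mathcal S_s}q_\ell^2G_\ell^\star, \tag{2}
$$
where $G_\ell^\star$ is the noise covariance of agent $\ell$ at $w_s^\star$.

## III. Weakly-Connected Networks

### A. Network Model

With any $A$ we associate a Markov chain $X_0,X_1,\ldots$ that moves from $k$ to $\ell$ with probability $a_{\ell k}$. This walk traces information back to its origin. We write $\mathbb P_k$ and $\mathbb E_k$ for probabilities and averages over the walk started at $k$.

A weakly-connected network consists of $S$ stand-alone sub-networks $\mathcal S_1,\ldots,\mathcal S_S$ as above, with union $\mathcal S$, and a set $\mathcal R$ of receivers from which the walk reaches $\mathcal S$ almost surely. Let $T=\min\{n\ge1:X_n\in\mathcal S\}$ and
$$
c_k(s)=\mathbb P_k(X_T\in\mathcal S_s),\qquad w_k^\bullet=\sum_s c_k(s)\,w_s^\star. \tag{3}
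$$
These are the influence coefficients and limit points of [1]. They satisfy $w_k^\bullet=\sum_\ell a_{\ell k}w_\ell^\bullet$. For fixed $A$, fixed costs, and fixed ratios $\mu_k/\mu$, Theorem 4 of [1] states that
$$
\mathrm{MSD}(k):=\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w_k^\bullet\|^2=\sum_s c_k^2(s)\,\mathrm{MSD}_s+o(\mu). \tag{4}
$$

### B. Modeling Conditions

Until Section VII-B, $A$ is an arbitrary left-stochastic matrix.

**Assumption 1 (Costs).** We have $\nu_kI\le\nabla^2J_k\le\delta I$ with $\nu_k\ge0$, and $\|\nabla J_k(0)\|\le\sigma$. The derivatives of $J_k$ of orders two, three, and four are $\kappa$-Lipschitz.

**Assumption 2 (Data).** We have $s_{k,i}=s_k(w_{k,i-1};x_{k,i})$. The samples $x_{k,i}$ are independent over $(k,i)$ and identically distributed over $i$. For all $w$ and $v$,
$$
\mathbb E\,s_k(w;x)=0,\qquad \|s_k(0;x)\|_4\le\sigma,\qquad \|s_k(w+v;x)-s_k(w;x)\|_4\le\beta\|v\|,
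$$
and, for some random matrix $\dot s_k(w;x)$,
$$
\|s_k(w+v;x)-s_k(w;x)-\dot s_k(w;x)v\|_2\le\kappa\|v\|^2 .
$$

These conditions cover least-squares problems with finite eighth moments and regularized logistic regression with bounded features. Next, put $\rho_k=1-\mu_k\nu_k$ and $Q=A^{\mathsf T}\mathrm{diag}\{\rho_k\}$.

**Assumption 3 (Access to Curvature).** For some $\nu>0$,
$$
\sum_{n\ge0}Q^n\mathbb 1\preceq\frac1{\mu\nu}\,\mathbb 1, \tag{5}
$$
$$
\mu\le\min\Big\{1,\ \frac1{2\delta},\ \frac{\nu}{64\beta^2}\Big\}. \tag{6}
$$

If all costs are strongly convex, then (5) holds for **every** $A$ with $\nu=\min_k\mu_k\nu_k/\mu$. It also holds, with $\nu$ independent of $\mu$, in the setting of [1], where $A$ is fixed and each $\mathcal S_s$ contains one strongly convex cost. There the walk visits such an agent within $N$ steps with probability bounded away from zero, so $Q^N\mathbb 1\preceq(1-c\mu)\mathbb 1$ for some $c>0$.

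Assumptions 1–3 are in force unless stated otherwise. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend **only on $\delta,\kappa,\beta,\sigma,\nu$**. They have no further dependence on $A$, $N$, $M$, or $\mu$.

## IV. Steady-State Dynamics

### A. Discounted Powers of the Combination Matrix

Let $\lambda=\mu\nu/4$ and $K_n=Q^nA^{\mathsf T}$. Put $h_n(k,\ell)=\mu e^{\lambda n}K_n(k,\ell)$ and $\bar h_n=\max_{k,\ell}h_n(k,\ell)$. We will see that $h_n(k,\ell)$ bounds the effect on agent $k$ of a sample observed $n$ steps earlier by agent $\ell$. Define
$$
\Gamma_k=\frac\nu\mu\sum_{n\ge0}\sum_\ell h_n(k,\ell)^2,\qquad \bar\Gamma=\max_k\Gamma_k,\qquad \Lambda=\nu\sum_{n\ge0}\bar h_n. \tag{7}
$$
Thus $\Gamma_k$ is a discounted frequency with which two independent walks from $k$ meet, and $\Lambda$ is a discounted average of the largest transition probability.

**Lemma 1 (Discounted Powers).** We have $\bar\Gamma\le2\Lambda\le18$ and
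$$
\sum_\ell K_n(k,\ell)=[Q^n\mathbb 1]_k\le2e^{-2\lambda n}, \tag{8}
$$
$$
\sum_mK_{n-t}(k,m)\,h_{t-1}(m,\ell)\le2e^{-\lambda(n-t+1)}h_n(k,\ell),\qquad 1\le t\le n. \tag{9}
$$

*Proof:* Let $L=1/(\mu\nu)$ and $v=L\mathbb 1+\sum_nQ^n\mathbb 1$. Then $L\mathbb 1\preceq v\preceq2L\mathbb 1$ and $Qv\preceq v-\mathbb 1\preceq(1-2\lambda)v$, which gives (8). Since $\rho_k\ge1/2$, we have $A^{\mathsf T}\preceq2Q$. Hence $K_{n-t}K_{t-1}\preceq2K_n$, which gives (9). The bound $\rho_k\ge 1/2$ and (5) also give $\lambda\le1/8$. Finally, (8) yields $\Gamma_k\le2\Lambda$ and $\Lambda\le8\lambda/(1-e^{-\lambda})\le9$. ∎

For example, let $A$ be doubly stochastic and suppose $\mu_k\nu_k\ge\mu\nu$ for all $k$. Then
$$
\Lambda\le \frac CN+\mu\nu\sum_{n\ge1}\max_{k,\ell}\Big|[A^n]_{\ell k}-\frac1N\Big|.
$$
So $\Gamma_k$ and $\Lambda$ are $O(1/N)$ when the walk mixes quickly enough.

### B. Limit Points

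Let $F$ denote one step of (1) without noise.

**Lemma 2 (Equilibrium).** The map $F$ has a unique fixed point $w^\infty$, and $\|w_k^\infty\|\le\sigma/\nu$. For every block vector $w$,
$$
\max_k\|w_k-w_k^\infty\|\le\frac1{\mu\nu}\max_k\|F(w)_k-w_k\|. \tag{10}
$$

*Proof:* The mean-value theorem gives $|F(w)-F(w')|\preceq Q|w-w'|$. By (8), some power of $F$ is a contraction, so the fixed point exists and is unique. Iterating $|w-w^\infty|\preceq|F(w)-w|+Q|w-w^\infty|$ gives (10). The choice $w=0$ bounds $w^\infty$. ∎

## V. Stability of Error Moments

Write $\widetilde w_{k,i}=w_{k,i}-w_k^\infty$.

**Theorem 1 (Error Moment Stability).** The limits
$$
\bar w_k=\lim_{i\to\infty}\mathbb E\,w_{k,i},\qquad \Sigma_k=\lim_{i\to\infty}\mathrm{Cov}(w_{k,i})
$$
exist and do not depend on the initial state. If the network starts at $w^\infty$, then for all $k$ and $i$,
$$
\|\widetilde w_{k,i}-\mathbb E\widetilde w_{k,i}\|_4^2\le C\mu\Gamma_k,\qquad \|\mathbb E\widetilde w_{k,i}\|\le C\mu\bar\Gamma. \tag{11}
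$$

*Proof:* See Appendix A. ∎

In studying $\bar w_k$ and $\Sigma_k$, we may therefore start the network at $w^\infty$, and we do so.

## VI. Long-Term Network Dynamics

Let $H_k=\nabla^2J_k(w_k^\infty)$, $\xi_{k,i}=s_k(w_k^\infty;x_{k,i})$, and $G_k=\mathrm{Cov}(\xi_{k,i})$. Introduce
$$
\mathcal A=A\otimes I_M,\qquad \mathcal M=\mathrm{diag}\{\mu_kI_M\},\qquad \mathcal H=\mathrm{diag}\{H_k\},\qquad \mathcal B=\mathcal A^{\mathsf T}(I-\mathcal M\mathcal H).
$$
The $(k,\ell)$ block of $\mathcal B^n\mathcal A^{\mathsf T}$ is
$$
\Phi_n(k,\ell)=\mathbb E_k\big[U_n1_{\{X_{n+1}=\ell\}}\big],\qquad U_n=(I-\mu_{X_1}H_{X_1})\cdots(I-\mu_{X_n}H_{X_n}). \tag{12}
$$
In particular, $\|\Phi_n(k,\ell)\|\le K_n(k,\ell)$. The two sources of nonlinearity are
$$
\zeta_{k,i}=s_{k,i}-\xi_{k,i},\qquad r_{k,i}=\nabla J_k(w_{k,i})-\nabla J_k(w_k^\infty)-H_k\widetilde w_{k,i}.
$$
Iterating (1) gives
$$
\widetilde w_{k,i}=-\sum_{j=1}^i\sum_\ell\mu_\ell\Phi_{i-j}(k,\ell)\big(\xi_{\ell,j}+\zeta_{\ell,j}+r_{\ell,j-1}\big). \tag{13}
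$$
The long-term model retains only the first driving term:
$$
u_{k,i}=-\sum_{j=1}^i\sum_\ell\mu_\ell\Phi_{i-j}(k,\ell)\,\xi_{\ell,j}. \tag{14}
$$

**Theorem 2 (Accuracy of the Long-Term Model).** For all $k$ and $i$, the difference $z_{k,i}=\widetilde w_{k,i}-u_{k,i}$ satisfies
$$
\mathbb E\|z_{k,i}-\mathbb Ez_{k,i}\|^2\le C\mu^2\Gamma_k\bar\Gamma, \tag{15}
$$
$$
\|\mathbb E\,u_{k,i}z_{k,i}^{\mathsf T}\|_*\le C\mu^2\Gamma_k\Lambda. \tag{16}
$$

*Proof:* See Appendix B. ∎

## VII. Mean-Square-Error Performance

### A. Arbitrary Networks

Define
$$
\Pi_k=\sum_{n\ge0}\sum_\ell\mu_\ell^2\,\Phi_n(k,\ell)\,G_\ell\,\Phi_n(k,\ell)^{\mathsf T}, \tag{17}
$$
$$
b_k=-\frac12\sum_{n\ge0}\sum_\ell\mu_\ell\,\Phi_n(k,\ell)\,\nabla^3J_\ell(w_\ell^\infty)[\Pi_\ell]. \tag{18}
$$
In (18), the third derivative is contracted with $\Pi_\ell$ in two indices. Both quantities are obtained by solving linear equations. In particular, $\Pi_k$ is the $k$-th diagonal block of the solution to
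$$
\Pi=\mathcal B\Pi\mathcal B^{\mathsf T}+\mathcal A^{\mathsf T}\mathcal M\,\mathrm{diag}\{G_k\}\,\mathcal M\mathcal A .
$$
By (5) and (7), $\mathrm{Tr}\,\Pi_k\le C\mu\Gamma_k$ and $\|b_k\|\le C\mu\bar\Gamma$.

**Theorem 3 (Performance of Arbitrary Networks).** For every $N$, every left-stochastic $A$, and every agent $k$,
$$
\|\Sigma_k-\Pi_k\|_*\le C\mu^2\Gamma_k\Lambda, \tag{19}
$$
$$
\|\bar w_k-w_k^\infty-b_k\|\le C\mu^2\bar\Gamma. \tag{20}
$$
Consequently,
$$
\lim_{i\to\infty}\mathbb E\|w_{k,i}-w_k^\infty\|^2=\mathrm{Tr}\,\Pi_k+\|b_k\|^2+O\big(\mu^2\Gamma_k\Lambda+\mu^3\bar\Gamma^2\big). \tag{21}
$$

*Proof:* See Appendix C. ∎

Section VIII shows that the order in (19) is attained. When the noise is not degenerate, (19) also bounds the relative error.

**Corollary 1 (Relative Accuracy).** Suppose $\mu_\ell^2\,\mathrm{Tr}\,G_\ell\ge g\mu^2$ for all $\ell$, where $g>0$. Then, for every $A$,
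$$
\left|\frac{\mathrm{Tr}\,\Sigma_k}{\mathrm{Tr}\,\Pi_k}-1\right|\le \frac{C\mu N}{g}.
$$
If $A$ is doubly stochastic and $\mu_\ell\nu_\ell\ge\mu\nu$ for all $\ell$, the bound improves to $C\mu\Lambda/g$.

*Proof:* Let $\alpha_n=\sum_\ell[A^{n+1}]_{\ell k}^2\ge1/N$ and $n_1=\lfloor1/(2\mu\delta)\rfloor$. For $n\le n_1$ we have $\|U_n-I\|\le1/2$, so
$$
\mathrm{Tr}\,\Pi_k\ge\frac{g\mu^2}{4}\sum_{n\le n_1}\alpha_n\ge \frac{g\mu}{8\delta N}.
$$
In the doubly-stochastic case, $\alpha_n$ is nonincreasing. Hence $\Gamma_k\le\mu\nu\sum_ne^{-6\lambda n}\alpha_n\le C\mu\sum_{n\le n_1}\alpha_n$. Both claims now follow from (19). ∎

### B. Range of the Leader-Follower Law

We return to weakly-connected networks. In this subsection and in Appendices D and E, constants may also depend on the mixing constant of the senders,
$$
\chi=\max_s\sum_{n\ge0}\max_{k\in\mathcal S_s}\sum_{\ell\in\mathcal S_s}\big|[A_s^n]_{\ell k}-p_\ell\big|.
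$$
No mixing condition is placed on the receivers. Their topology enters through
$$
\theta_k=\mathbb E_k\min\{1,\mu T\}\in[\mu,1]. \tag{22}
$$

**Theorem 4 (Uniform Leader-Follower Law).** Every agent satisfies $\|w_k^\infty-w_k^\bullet\|\le C\theta_k$ and
$$
\mathrm{MSD}(k)=\sum_sc_k^2(s)\,\mathrm{MSD}_s+\|w_k^\infty-w_k^\bullet\|^2+O(\mu\theta_k). \tag{23}
$$
In particular,
$$
\Big|\mathrm{MSD}(k)-\sum_sc_k^2(s)\,\mathrm{MSD}_s\Big|\le C\theta_k^2. \tag{24}
$$

*Proof:* See Appendix D. ∎

On a fixed graph, $\theta_k\le\mu\,\mathbb E_kT$, so (24) sharpens the remainder in (4) to $O(\mu^2)$. The next result shows that $\theta_k$ is the correct parameter on every graph.

**Theorem 5 (Converse).** Let the senders satisfy Assumptions 1–3, and let the receiving topology be arbitrary. Fix a unit vector $v$. Give each receiver $\ell$ the step-size $\mu$, the cost $\frac12\|w-w_\ell^\bullet-v\|^2$, and any noise satisfying Assumption 2. Then, for $\mu\le1/C$ and every $k$,
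$$
\mathrm{MSD}(k)-\sum_sc_k^2(s)\,\mathrm{MSD}_s\ \ge\ \tfrac13\theta_k^2-C\mu^2. \tag{25}
$$

*Proof:* The $k$-th entry of the sum in (5) is $\mathbb E_k\sum_n\rho_{X_1}\cdots\rho_{X_n}$. Splitting it at $T$ bounds it by $1/\mu+1/(\mu\nu)$. Also, $\|w_\ell^\bullet\|\le\sigma/\nu$ by Step 1 of Appendix D. The whole network therefore satisfies Assumptions 1–3, with constants determined by those of the senders.

Put $d_k=w_k^\infty-w_k^\bullet$ and $\phi_\ell=d_\ell-\mu_\ell\nabla J_\ell(w_\ell^\infty)$, so that $d_k=\sum_\ell a_{\ell k}\phi_\ell$. For a receiver, $\phi_\ell-v=(1-\mu)(d_\ell-v)$. For a sender, $\theta_\ell=\mu$, so Theorem 4 gives $\|\phi_\ell\|\le C\mu$. Iterating along the walk,
$$
d_k-v=\mathbb E_k\big[(1-\mu)^{T-1}(\phi_{X_T}-v)\big].
$$
Hence
$$
v^{\mathsf T}d_k\ge\mathbb E_k(1-e^{-\mu T})-C\mu\ge(1-e^{-1})\theta_k-C\mu .
$$
By (23), the left side of (25) is at least $(1-e^{-1})^2\theta_k^2-C\mu\theta_k$. Since $(1-e^{-1})^2>1/3$, this gives (25). ∎

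**Corollary 2 (Two Thresholds).** Fix the senders and their ratios $\mu_\ell/\mu$, and assume every $\mathrm{MSD}_s$ is positive. Let $\mu\to0$, while the receiving topology and the agent $k$ vary arbitrarily with $\mu$. Call the costs, data, and step-sizes of the receivers admissible if Assumptions 1–3 hold with constants independent of $\mu$. Then:

1. $\mathrm{MSD}(k)\to0$ for all admissible receivers if and only if $\theta_k\to0$.
2. The law (4) holds for all admissible receivers if and only if $\theta_k=o(\sqrt\mu)$.

*Proof:* The sum in (4) is of exact order $\mu$. Apply (24) and (25). ∎

The sufficiency of the second threshold does not need our stronger conditions.

**Proposition 1 (Martingale Noise).** Fix senders that satisfy the hypotheses of [1, Theorem 4], and let the receivers vary with $\mu$. Keep Assumption 3 and the first sentence of Assumption 1. Replace Assumption 2 by the conditions that, given the past, $s_{k,i}$ has mean zero and second moment at most $\beta^2\|w_{k,i-1}\|^2+\sigma^2$. If these constants are independent of $\mu$ and $\theta_k=o(\sqrt\mu)$, then (4) holds.

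*Proof:* See Appendix E. ∎

## VIII. Illustrative Examples

Our first example has one sender and one receiver, with $M=1$, strongly convex costs, and equal step-sizes. The receiver, agent 2, assigns weight $\alpha$ to the sender and $1-\alpha$ to itself. Then $T$ is geometric, and $\theta_2$ is of order $\min\{1,\mu/\alpha\}$. The sender dictates the limit point when $\alpha\gg\mu$, but it dictates the MSD only when $\alpha\gg\sqrt\mu$.

Theorem 3 covers every $\alpha\in[0,1]$. With $\eta_1=1-\mu H_1$ and $\eta_2=(1-\alpha)(1-\mu H_2)$, it gives
$$
\Sigma_2=\frac1{1-\eta_2^2}\left[\alpha^2\,\frac{1+\eta_1\eta_2}{1-\eta_1\eta_2}\,\frac{\mu^2G_1}{1-\eta_1^2}+(1-\alpha)^2\mu^2G_2\right]+O(\mu^2)
$$
uniformly in $\alpha$. For $\alpha=\gamma\mu$ with $\gamma$ fixed, the leading term is
$$
\frac{\gamma^2}{(\gamma+H_2)(\gamma+H_1+H_2)}\,\mathrm{MSD}_1+\frac{\mu G_2}{2(\gamma+H_2)}.
$$
This interpolates between stand-alone learning at $\gamma=0$ and the law (4) as $\gamma\to\infty$.

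Our second example shows that (19) is sharp. Take $S$ sending sub-networks of $n$ agents each, with $A_s=\mathbb 1\mathbb 1^{\mathsf T}/n$. Add one receiver $k$ that assigns weight $1/(Sn)$ to every sender. All agents use the same scalar cost and step-size. Then $\Gamma_k$ is of order $1/(Sn)$, while $\bar\Gamma$ and $\Lambda$ are of order $1/n$.

Let $J(w)=w^2/2$ and $s(w;x)=x^{(1)}+x^{(2)}w$, where $x^{(1)},x^{(2)}$ are independent standard Gaussians. The variance $V$ of a sender solves $V=(1-\mu)^2V+\mu^2(1+V)/n$. The receiver averages $S$ independent copies, so
$$
\Sigma_k-\Pi_k=\frac1S\left[\frac{\mu}{n(2-\mu)-\mu}-\frac\mu{n(2-\mu)}\right]\ge\frac{\mu^2}{4Sn^2}.
$$
This matches $\mu^2\Gamma_k\Lambda$ for all $S$ and $n$.

Our third example uses the same network with $J'(w)=w+\frac12(1-\cos w)$ and $s(w;x)=x^{(1)}$. Here $w_k^\infty=w_k^\bullet=0$ and $b_k=-\mu/(4n(2-\mu))$. By (21),
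$$
\mathrm{MSD}(k)=\big(1+O(\mu)\big)\left(\frac\mu{2Sn}+\frac{\mu^2}{64n^2}\right)
$$
uniformly in $S$ and $n$. The law (4) predicts only the first term, but the second dominates once $S>32n/\mu$. Listening to many leaders averages out their fluctuations and leaves their common bias. With $n=1$ and $S$ large, the example also shows that (24) is sharp when $\theta_k=\mu$.

## IX. Concluding Remarks

We obtained the steady-state mean and covariance of each agent in an arbitrary diffusion network, with a covariance remainder of optimal order. For weakly-connected networks, the result shows that the leader-follower law is governed by the travel time of information. Control of a follower's limit point requires this time to be short compared with $1/\mu$. Control of its MSD requires the truncated mean of this time to be short compared with $1/\sqrt\mu$. Beyond these thresholds the follower's own data matter, and Theorem 3 quantifies their effect.

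## Appendix A: Proof of Theorem 1

We use two standard inequalities. Suppose $\mathbb E[Y\mid X]=0$, and put $a=\|X\|_4$ and $b=\|Y\|_4$. Expanding the fourth power gives $\mathbb E\|X+Y\|^4\le a^4+6a^2b^2+4ab^3+b^4$. Hence
$$
\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2. \tag{26}
$$
Next, let $f$ be a vector function of finitely many independent samples, and let $f^{(a)}$ be obtained by replacing sample $a$ with an independent copy. The increments of the Doob martingale of $f$ are conditional expectations of $f-f^{(a)}$. Orthogonality for $p=2$, and (26) for $p=4$, give the Efron–Stein-type bound
$$
\|f-\mathbb Ef\|_p^2\le4\sum_a\|f-f^{(a)}\|_p^2,\qquad p=2,4. \tag{27}
$$

*Step 1: A crude bound.* Start at $w^\infty$ and let $y_i=\mathrm{col}\{\|\widetilde w_{k,i}\|_4^2\}$. After the adaptation step, the error at agent $\ell$ is a term of norm at most $\rho_\ell\|\widetilde w_{\ell,i-1}\|$ plus conditionally centered noise. By (26), its squared $L^4$ norm is at most
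$$
\rho_\ell^2y_{\ell,i-1}+4\mu^2\big(C+\beta\sqrt{y_{\ell,i-1}}\big)^2\le\rho_\ell(1+16\mu^2\beta^2)\,y_{\ell,i-1}+C\mu^2 .
$$
By (6), $16\mu^2\beta^2\le\lambda$. Convexity then gives $y_i\preceq e^\lambda Qy_{i-1}+C\mu^2\mathbb 1$, and (8) gives $y_i\preceq C\mu\mathbb 1$. In particular, $\|s_{k,i}\|_4\le C$.

*Step 2: Contraction.* Consider two adapted trajectories $w,w'$ that use the same fresh samples at time $i$. The same argument, with $\rho_\ell^2+4\mu^2\beta^2\le e^{2\lambda}\rho_\ell^2$, gives
$$
\mathrm{col}\{\|w_{k,i}-w'_{k,i}\|_4\}\preceq e^\lambda Q\;\mathrm{col}\{\|w_{k,i-1}-w'_{k,i-1}\|_4\}. \tag{28}
$$
By (8), the initial state is forgotten at rate $e^{-\lambda i}$. Now run $i$ steps with common data from $w^\infty$ and from an independent copy of the state at time $j$. This couples the laws at times $i$ and $i+j$ within $L^4$ distance $Ce^{-\lambda i}$ at each agent, uniformly in $j$. The means and covariances therefore converge.

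*Step 3: Sensitivity to one sample.* Let primes denote the trajectory in which $x_{\ell,j}$ is replaced by an independent copy. By Step 1, $\|w_{k,j}-w'_{k,j}\|_4\le C\mu a_{\ell k}$. By (28),
$$
\|w_{k,j+n}-w'_{k,j+n}\|_4\le Ch_n(k,\ell),\qquad n\ge0. \tag{29}
$$
Combining (7), (27), and (29) gives the first bound in (11).

*Step 4: The mean.* Taylor's theorem gives
$$
\|\mathbb E\nabla J_\ell(w_{\ell,i})-\nabla J_\ell(\mathbb Ew_{\ell,i})\|\le\frac\kappa2\,\mathrm{Tr}\,\mathrm{Cov}(w_{\ell,i})\le C\mu\bar\Gamma .
$$
Hence $|\mathbb E\widetilde w_i|\preceq Q|\mathbb E\widetilde w_{i-1}|+C\mu^2\bar\Gamma\,\mathbb 1$, and (5) gives the second bound in (11). ∎

## Appendix B: Proof of Theorem 2

Put $\varepsilon^2=\mu\bar\Gamma\le2\mu\Lambda$. By Theorem 1,
$$
\|\widetilde w_{k,i}\|_4\le C\varepsilon,\qquad \|\mathbb E\widetilde w_{k,i}\|\le C\varepsilon^2,\qquad \|\zeta_{k,i}\|_2\le C\varepsilon .
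$$
Write $z=z^\zeta+z^r$ for the contributions of $\zeta$ and $r$ to (13).

*Step 1: Proof of (15).* Each $\zeta_{\ell,j}$ has mean zero given all samples other than $x_{\ell,j}$, and it depends on no other sample from time $j$ onward. The terms of $z^\zeta_{k,i}$ are therefore orthogonal, and $\mathbb E\|z^\zeta_{k,i}\|^2\le C\mu\Gamma_k\varepsilon^2$.

Resample $x_{\ell,j}$ and put $\Delta_{m,n}=w_{m,j+n}-w'_{m,j+n}$. Then
$$
r_{m,j+n}-r'_{m,j+n}=\widetilde H_{m,n}\Delta_{m,n},\qquad \widetilde H_{m,n}=\int_0^1\nabla^2J_m\big(w'_{m,j+n}+\tau\Delta_{m,n}\big)\,d\tau-H_m,
$$
and $\|\widetilde H_{m,n}\|_4\le C\varepsilon$. By Hölder's inequality, (29), and (9),
$$
\|z^r_{k,j+n}-(z^r_{k,j+n})'\|_2\le C\varepsilon\mu\sum_{t=1}^n\sum_mK_{n-t}(k,m)\,h_{t-1}(m,\ell)\le C\varepsilon\,h_n(k,\ell). \tag{30}
$$
By (27), the variance of $z^r_{k,i}$ is at most $C\varepsilon^2\mu\Gamma_k$. This proves (15).

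*Step 2: Correlation of one sample with the curvature term.* We claim that, for every deterministic matrix $Z$,
$$
|\mathbb E\,\xi_{\ell,j}^{\mathsf T}Z\,r_{m,j+n}|\le C\|Z\|\,(\mu\Lambda+\bar h_n)\,h_n(m,\ell). \tag{31}
$$
Assume $\|Z\|=1$, and abbreviate $\xi=\xi_{\ell,j}$, $\widetilde H=\widetilde H_{m,n}$, and $h=h_n(m,\ell)$. Since $\xi$ is centered and independent of $r'_{m,j+n}$, the expectation in (31) equals $\mathbb E\,\xi^{\mathsf T}Z\widetilde H\Delta_{m,n}$. By (13), $\Delta_{m,n}=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, where
$$
\begin{aligned}
\Delta^{(1)}&=-\mu_\ell\Phi_n(m,\ell)(\xi-\xi'),\\
\Delta^{(2)}&=-\mu_\ell\Phi_n(m,\ell)(\zeta_{\ell,j}-\zeta'_{\ell,j})+z^r_{m,j+n}-(z^r_{m,j+n})',\\
\Delta^{(3)}&=-\sum_{t=1}^n\sum_{a}\mu_a\Phi_{n-t}(m,a)\,(\zeta_{a,j+t}-\zeta'_{a,j+t}).
\end{aligned}
$$

For $\Delta^{(1)}$, let $\widetilde w''$ be the error at $(m,j+n)$ when $x_{\ell,j}$ is replaced by a third independent copy. Put $\widehat H=\nabla^3J_m(w_m^\infty)[\widetilde w'']$. Taylor's theorem shows that $\widetilde H$ is within $C\varepsilon^2$ in $L^2$ of
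$$
\nabla^3J_m(w_m^\infty)\big[\tfrac12(\widetilde w_{m,j+n}+\widetilde w'_{m,j+n})\big].
$$
By (29), it follows that $\|\widetilde H-\widehat H\|_2\le C(\varepsilon^2+h)$. Moreover, $\widehat H$ is independent of $(\xi,\Delta^{(1)})$, and $\|\mathbb E\widehat H\|\le C\varepsilon^2$. Since $\|\xi\|_4\le C$ and $\|\Delta^{(1)}\|_4\le Ch$, we obtain
$$
|\mathbb E\,\xi^{\mathsf T}Z\widetilde H\Delta^{(1)}|\le C(\varepsilon^2+h)\,h .
$$

For $\Delta^{(2)}$, estimate (30) gives $\|\Delta^{(2)}\|_2\le C\varepsilon h$. Hölder's inequality with exponents $4,4,2$ bounds its contribution by $C\varepsilon^2h$.

For $\Delta^{(3)}$, fix $(a,t)$. Let $\widetilde H^\sharp$ be $\widetilde H$ with $x_{a,j+t}$ replaced by one fresh copy in both trajectories. Given every variable except $x_{a,j+t}$, both $\xi$ and $\widetilde H^\sharp$ are known, while $\zeta_{a,j+t}-\zeta'_{a,j+t}$ is centered. We may therefore replace $\widetilde H$ by $\widetilde H-\widetilde H^\sharp$ in this term. By (29), applied to each trajectory, and by Assumption 2,
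$$
\|\widetilde H-\widetilde H^\sharp\|_4\le C\bar h_{n-t},\qquad \|\zeta_{a,j+t}-\zeta'_{a,j+t}\|_4\le Ch_{t-1}(a,\ell).
$$
By (9) and (7), the total contribution of $\Delta^{(3)}$ is at most
$$
C\mu\sum_{t=1}^n\bar h_{n-t}\sum_aK_{n-t}(m,a)\,h_{t-1}(a,\ell)\le C\mu\Lambda h .
$$
Adding the three bounds proves (31).

*Step 3: Proof of (16).* By duality, it suffices to bound $\mathbb E\,u_{k,i}^{\mathsf T}Zz_{k,i}$ for $\|Z\|\le1$.

The variable $\xi_{\ell,j}$ is uncorrelated with every $\zeta$ other than $\zeta_{\ell,j}$. Assumption 2 implies $\|\dot s_\ell(w;x)v\|_2\le\beta\|v\|$. Since $\widetilde w_{\ell,j-1}$ is independent of $x_{\ell,j}$, any deterministic matrix $Z'$ satisfies
$$
|\mathbb E\,\xi_{\ell,j}^{\mathsf T}Z'\zeta_{\ell,j}|\le C\|Z'\|\big(\|\mathbb E\widetilde w_{\ell,j-1}\|+\mathbb E\|\widetilde w_{\ell,j-1}\|^2\big)\le C\|Z'\|\varepsilon^2 .
$$
Hence $|\mathbb E\,u_{k,i}^{\mathsf T}Zz^\zeta_{k,i}|\le C\mu\Gamma_k\varepsilon^2\le C\mu^2\Gamma_k\Lambda$.

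Finally, $\xi_{\ell,j}$ is independent of $r_{m,j'}$ for $j'<j$. By (31) and (9),
$$
\begin{aligned}
|\mathbb E\,u_{k,i}^{\mathsf T}Zz^r_{k,i}|
&\le C\sum_{n,\ell}\mu K_n(k,\ell)\sum_{t=1}^n\mu(\mu\Lambda+\bar h_{t-1})\sum_mK_{n-t}(k,m)\,h_{t-1}(m,\ell)\\
&\le C\sum_{n,\ell}h_n(k,\ell)^2\sum_{t=1}^n\mu(\mu\Lambda+\bar h_{t-1})\,e^{-\lambda(n-t+1)}\\
&\le C\mu\Gamma_k\cdot\mu\Lambda .
\end{aligned}
$$
This proves (16). ∎

## Appendix C: Proof of Theorem 3

Dropping the indices $(k,i)$, we have
$$
\mathrm{Cov}(\widetilde w)-\mathrm{Cov}(u)=\mathrm{Cov}(z)+\mathbb E\,uz^{\mathsf T}+\mathbb E\,zu^{\mathsf T}.
$$
By Theorem 2 and $\bar\Gamma\le2\Lambda$, this matrix has nuclear norm at most $C\mu^2\Gamma_k\Lambda$. Since $\mathrm{Cov}(u_{k,i})\to\Pi_k$, we obtain (19).

For (20), let $J^{(3)}$ and $J^{(4)}$ be the derivatives of $J_k$ at $w_k^\infty$, and recall that $\varepsilon^2=\mu\bar\Gamma\le C\mu$. Taylor's theorem gives
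$$
\mathbb E\,r=\tfrac12\mathbb E\,J^{(3)}[\widetilde w,\widetilde w]+\tfrac16\mathbb E\,J^{(4)}[\widetilde w,\widetilde w,\widetilde w]+O(\varepsilon^4).
$$
We have $\|J^{(3)}[X]\|\le\kappa\|X\|_*$ and $\|\mathbb E\widetilde w\|\le C\varepsilon^2$. The covariance estimate above therefore shows that the first term equals $\frac12J^{(3)}[\mathrm{Cov}(u)]+O(\mu\varepsilon^2)$.

For the second term, (26) gives $\|u\|_4\le C\varepsilon$, while (11) and (15) give $\|z\|_2\le C\varepsilon^2$. Replacing $\widetilde w$ by $u$ thus costs $O(\varepsilon^4)$. Since $u$ is a sum of independent centered terms,
$$
\|\mathbb E\,J^{(4)}[u,u,u]\|\le C\mu^3\sum_{n,\ell}K_n(k,\ell)^3\le C\mu\varepsilon^2 .
$$
We conclude that, uniformly in $k$ and $i$,
$$
\mathbb E\,r_{k,i}=\tfrac12J^{(3)}[\mathrm{Cov}(u_{k,i})]+O(\mu^2\bar\Gamma).
$$
Take expectations in (13) and let $i\to\infty$, using (5) and dominated convergence. This gives (20). The bias-variance decomposition then gives (21). ∎

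## Appendix D: Proof of Theorem 4

For block matrices we use the submultiplicative norm $\|X\|_b=\max_k\sum_\ell\|X_{k\ell}\|$. In Steps 1 and 3, all matrices are restricted to one sub-network $\mathcal S_s$. Put $\mathcal P=\mathbb 1p^{\mathsf T}\otimes I_M$ and $\mathcal E_n=(\mathcal A^{\mathsf T})^n-\mathcal P$, so that $\sum_n\|\mathcal E_n\|_b\le\chi$.

*Step 1: Equilibrium of the senders.* The vector $v=\sum_nQ^n\mathbb 1$ satisfies $(I-Q)v=\mathbb 1$. Multiplying by $p^{\mathsf T}$ gives $\sum_\ell q_\ell\nu_\ell v_\ell=1$, so (5) implies $\sum_\ell q_\ell\nu_\ell\ge\mu\nu$. Consequently, $\mu\nu I\le D_s\le\mu\delta I$ and $\|w_s^\star\|\le\sigma/\nu$.

Let $g=\mathrm{col}\{\mu_\ell\nabla J_\ell(w_s^\star)\}$, which satisfies $\mathcal Pg=0$. The vector $y=-\sum_{n\ge1}\mathcal E_ng$ has blocks of size $O(\mu)$ and satisfies $y=\mathcal A^{\mathsf T}(y-g)$. At $w=\mathbb 1\otimes w_s^\star+y$,
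$$
F(w)-w=\mathcal A^{\mathsf T}\big(g-\mathrm{col}\{\mu_\ell\nabla J_\ell(w_\ell)\}\big),
$$
whose blocks are $O(\mu^2)$. By (10),
$$
\|w_\ell^\infty-w_s^\star\|\le C\mu,\qquad \ell\in\mathcal S_s. \tag{32}
$$
It follows that $\|\sum_\ell q_\ell H_\ell-D_s\|\le C\mu^2$ and $\|G_\ell-G_\ell^\star\|_*\le C\mu$.

*Step 2: Equilibrium of the receivers.* Let $\tau=\min\{T,\lceil1/\mu\rceil\}$. Then
$$
\mu\,\mathbb E_k\tau\le2\theta_k,\qquad \mathbb P_k(T>\tau)\le\theta_k. \tag{33}
$$
The vectors $d_k=w_k^\infty-w_k^\bullet$ are bounded by $C$ and satisfy $d_k=\sum_\ell a_{\ell k}(d_\ell-\mu_\ell\nabla J_\ell(w_\ell^\infty))$. Optional stopping gives
$$
d_k=\mathbb E_k\Big[d_{X_\tau}-\sum_{j=1}^\tau\mu_{X_j}\nabla J_{X_j}(w^\infty_{X_j})\Big].
$$
The gradients are bounded by $C$, so (32) and (33) give $\|d_k\|\le C\theta_k$.

*Step 3: Response of the senders.* Let $\mathcal L=(I-\mathcal M\mathcal H)\mathcal A^{\mathsf T}$. By (5), $\sum_n\|\mathcal L^n\|_b\le C/\mu$. Telescoping gives
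$$
(I-\mathcal P)\mathcal L^n=\mathcal E_n-\sum_{j=0}^{n-1}\mathcal E_j\mathcal M\mathcal H\mathcal A^{\mathsf T}\mathcal L^{n-1-j},
$$
so $\sum_n\|(I-\mathcal P)\mathcal L^n\|_b\le C$. With $\mathcal D=I\otimes D_s$, we also have $\mathcal P\mathcal L^{n+1}=(I-\mathcal D)\mathcal P\mathcal L^n+\mathcal N_n$, where
$$
\mathcal N_n=(\mathcal D-\mathcal P\mathcal M\mathcal H)\mathcal P\mathcal L^n-\mathcal P\mathcal M\mathcal H\mathcal A^{\mathsf T}(I-\mathcal P)\mathcal L^n .
$$
Step 1 gives $\|(\mathcal D-\mathcal P\mathcal M\mathcal H)\mathcal P\|_b\le C\mu^2$, and hence $\sum_n\|\mathcal N_n\|_b\le C\mu$. Since $\|I-D_s\|\le1-\mu\nu$, we conclude that
$$
\sum_{n\ge0}\|\mathcal L^n-(I-\mathcal D)^n\mathcal P\|_b\le C. \tag{34}
$$

*Step 4: Noise that originates at the senders.* For $\ell\in\mathcal S_s$, the Markov property at $T$ and (12) give
$$
\Phi_n(k,\ell)=\mathbb E_k\Big[1_{\{T\le n+1,\ X_T\in\mathcal S_s\}}\,U_{T-1}\,[\mathcal L^{n+1-T}]_{X_T,\ell}\Big].
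$$
We compare this with $\bar\Phi_n(k,\ell)=c_k(s)\,p_\ell\,(I-D_s)^n$. Fix a path with $T=t$ and $X_T\in\mathcal S_s$. By (34),
$$
\begin{aligned}
&\sum_{n\ge0}\sum_{\ell\in\mathcal S_s}\big\|1_{\{t\le n+1\}}U_{t-1}[\mathcal L^{n+1-t}]_{X_t,\ell}-p_\ell(I-D_s)^n\big\|\\
&\qquad\le\sum_{n<t-1}(1-\mu\nu)^n+C+\frac{\|U_{t-1}-(I-D_s)^{t-1}\|}{\mu\nu}\ \le\ \frac C\mu\min\{1,\mu t\}.
\end{aligned}
$$
The last step uses $\|U_{t-1}-(I-D_s)^{t-1}\|\le2\min\{1,\mu\delta t\}$. Averaging over paths,
$$
\sum_{n\ge0}\sum_{\ell\in\mathcal S}\|\Phi_n(k,\ell)-\bar\Phi_n(k,\ell)\|\le C\theta_k/\mu .
$$
Both kernels have norm at most one, and $\mathrm{Tr}\,G_\ell\le C$. Replacing $\Phi$ by $\bar\Phi$ in the sender terms of (17) therefore changes the trace by $O(\mu\theta_k)$. Replacing $G_\ell$ by $G_\ell^\star$ then changes it by $O(\mu^2)$. What remains is
$$
\sum_sc_k^2(s)\,\mathrm{Tr}\big[(2D_s-D_s^2)^{-1}Y_s\big]=\sum_sc_k^2(s)\,\mathrm{MSD}_s+O(\mu^2).
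$$
Here we used $(2D_s-D_s^2)^{-1}=\frac12D_s^{-1}+\frac12(2I-D_s)^{-1}$ and $\mathrm{Tr}\,Y_s\le C\mu^2$.

*Step 5: Noise that originates at the receivers.* The sum $\sum_{\ell\in\mathcal R}K_n(k,\ell)$ is at most $\mathbb P_k(T>n+1)$, and it is also at most $2e^{-2\lambda n}$. The receiver terms of (17) therefore have total trace at most
$$
C\mu^2\sum_{n\ge0}e^{-2\lambda n}\,\mathbb P_k(T>n+1)\le C\mu\theta_k .
$$

Steps 4 and 5, together with (19), give
$$
\mathrm{Tr}\,\Sigma_k=\sum_sc_k^2(s)\,\mathrm{MSD}_s+O(\mu\theta_k).
$$
Step 2 and (11) give $\|\bar w_k-w_k^\bullet\|^2=\|d_k\|^2+O(\mu\theta_k)$. Adding these two relations proves (23). Since $\theta_k\ge\mu$, (24) follows. ∎

## Appendix E: Proof of Proposition 1

Lemmas 1 and 2 remain valid. Step 1 of Appendix A applies in $L^2$, with orthogonality in place of (26), and the effect of the initial state decays by (8). Hence, for large $i$, all iterates and all noisy gradients have $L^2$ norm at most $C$.

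Let $w^c_{s,i}=\sum_{\ell\in\mathcal S_s}p_\ell w_{\ell,i}$. Recursion (1) and the bound $\sum_n\|\mathcal E_n\|_b\le\chi$ give, for large $i$ and $\ell\in\mathcal S_s$,
$$
\|w^c_{s,i}-w^c_{s,i-1}\|_2\le C\mu,\qquad \|w_{\ell,i}-w^c_{s,i}\|_2\le C\mu .
$$
Unroll (1) along the walk up to the time $\tau$ in (33). This shows that $w_{k,i}$ is within $C\mu\,\mathbb E_k\tau$ in $L^2$ of $\mathbb E_k\,w_{X_\tau,i-\tau}$. On a path with $X_T\in\mathcal S_s$, the $L^2$ distance from $w_{X_\tau,i-\tau}$ to $w^c_{s,i}$ is at most $C\mu\tau$ if $T=\tau$, and at most $C$ otherwise. By (33),
$$
\limsup_{i\to\infty}\Big\|w_{k,i}-\sum_sc_k(s)\,w^c_{s,i}\Big\|_2\le C\theta_k=o(\sqrt\mu). \tag{35}
$$

For a fixed probability vector $c$, the process $\sum_sc(s)w^c_{s,i}$ is the iterate of a single receiver that assigns weight $c(s)p_\ell$ to each $\ell\in\mathcal S_s$. Applying (4) to that fixed network shows that
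$$
f_\mu(c)=\mu^{-1/2}\limsup_{i\to\infty}\Big\|\sum_sc(s)\,(w^c_{s,i}-w_s^\star)\Big\|_2
$$
converges, as $\mu\to0$, to $\big(\sum_sc^2(s)\,\mathrm{MSD}_s/\mu\big)^{1/2}$, a quantity that does not depend on $\mu$. Each $f_\mu$ is a seminorm on $\mathbb R^S$, and its values at the coordinate vectors stay bounded. The family is therefore uniformly Lipschitz, and the convergence is uniform over probability vectors. Combining this with (35) proves the claim. ∎
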